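# Inference for online kernel smoothing that tunes its own bandwidth: A gamma limit law

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimal bandwidth of the online kernel estimator involves the unknown curvature of the target. Chen and Guo proposed to find it by repeatedly plugging in the curvature of the estimator itself. We determine what happens when this iteration runs along the stream, one step per observation. We treat the Gaussian kernel and independent data from a fixed bounded density on $\mathbb R^p$, at a point where the density is positive and continuous. The bandwidth is truncated, but the truncation is eventually inactive. If the density is locally $C^2$ with nonzero Laplacian, the iteration does not converge: the ratio of the true to the estimated Laplacian has a gamma limit law with shape $(p+8)/(p+4)$. Nevertheless, almost surely the estimated sign is eventually correct. More generally, if the bias and its derivative follow a power law of unknown order $s>0$, the same rule has error $O_P(n^{-s/(2s+p)})$, and the rescaled bandwidth and error converge to an explicit stationary diffusion. We find exactly which moments of the limit laws are finite, show that the usual test statistic is not asymptotically normal, and construct an asymptotically exact test that does not require $s$. The diffusion limit extends to local constant regression with bounded responses, a locally $C^2$ design density and $s\le 2$.

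**Keywords:** bandwidth; diffusion limit; kernel estimator; online updating; plug-in iteration

**2020 Mathematics Subject Classification:** 62G20; 62G07; 60F17

## 1 Introduction

When data arrive as a stream, an estimator should absorb each observation at a fixed cost and then discard it. The recursive kernel estimator [1,2] does so by giving each observation its own bandwidth. For a twice differentiable density on $\mathbb R^p$, the best bandwidth for the $i$th observation is $ci^{-1/(p+4)}$, where $c$ depends on the density and its Laplacian at the point of interest [3,4].

The constant $c$ is unknown, and the exponent is inappropriate at cusps and inflection points. Slaoui [5] estimates the unknown constants with pilot estimators. Comte and Marie [6] select the exponent, and point out that inserting the selected value breaks the recursion. They therefore either freeze it or update a family of estimators. Gu and Lafferty [7] and Yang and Yao [8] also maintain several candidates.

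Chen and Guo [9, Section 4.1] propose a simpler device, related to the batch iteration of Scott, Tapia and Thompson [10]. They insert the estimator and its own Laplacian into the formula for $c$, recompute the estimator on the data already received, and repeat. Their normal test assumes that this Laplacian is consistent. Each round of the iteration needs the old data, which a stream does not keep. It is natural to ask what happens if one round is performed whenever an observation arrives, and the resulting bandwidth is used only for the next observation.

In this paper we answer this question for the Gaussian kernel. The estimated constant keeps fluctuating, and we identify its limit law and that of the estimator. The feedback also has two benefits. It recovers the sign of a nonzero curvature almost surely, although the same curvature estimator with the true optimal bandwidths has the wrong sign with limiting probability above $0.18$. And under a regularity condition on the bias, it attains in probability the rate of the best bandwidth, with no logarithmic loss and with only two running sums. The condition holds at every point where a bounded analytic density is positive, and for locally convex or concave densities that are not infinitely flat.

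To our knowledge, this feedback has not been analysed before. The closest work is that of Hall [11], who showed that inconsistent pilots give asymptotically random local bandwidths in the batch setting. There the pilot is not driven by the bandwidths it selects. For convex functions, Cai and Low [12] obtain batch procedures with uniform risk guarantees, which are stronger than our bounds in probability. The diffusion that drives our bandwidth is, after a power transformation, of the type found by Nelson [13] for GARCH models. Its marginal law follows from Dufresne's identity [14], and our tightness proof uses the drift method of Hajek [15]. All our results concern a fixed density, so they do not conflict with the lower bounds for uniform adaptation [16,17].

Section 2 treats density estimation and testing, and Section 3 treats regression. Section 4 lists the algorithm and Section 5 concludes. Proofs are in the Appendix.

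## 2 Density estimation and testing

Sections 2.1 and 2.2 describe the estimator without and with feedback. Section 2.3 gives the limit theorems and Section 2.4 the tests.

### 2.1 The online density model

Let $X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^p$, and fix $x$. Throughout, $K$ is the standard Gaussian density and $L(u)=\Delta K(u)=(|u|^2-p)K(u)$. Write $K_h=h^{-p}K(\cdot/h)$, $L_h=h^{-p}L(\cdot/h)$ and $R_2(K)=\int K^2$. Then

$$h\,\partial_hK_h=L_h=h^2\Delta K_h,\qquad \int KL=-\frac p2R_2(K),\qquad R_2(L)=\frac{p(p+2)}4R_2(K).\tag{1}$$

Given bandwidths $h_i$, the online estimator and its Laplacian, taken with the bandwidths held fixed, are

$$\tilde f_n=\frac1n\sum_{i=1}^nK_{h_i}(X_i-x),\qquad \tilde D_n=\frac1n\sum_{i=1}^nh_i^{-2}L_{h_i}(X_i-x).\tag{2}$$

The optimal bandwidths of [3,4] are $h_i=ci^{-\alpha}$, where

$$\alpha=\frac1{p+4},\qquad c=\left(\frac{Af(x)}{\{\Delta f(x)\}^2}\right)^{\alpha},\qquad A=\frac{p(p+2)}{2(p+4)}R_2(K)=2\alpha R_2(L).\tag{3}$$

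We always assume the following.

**A1** The density $f$ is bounded and continuous at $x$, and $f(x)>0$.

We call $x$ *regular* if, in addition, $f$ is $C^2$ near $x$ and $\Delta f(x)\ne0$.

**Proposition 2.1** If $x$ is regular and $h_i=ci^{-\alpha}$, then $\tilde D_n/\Delta f(x)\xrightarrow{d}N(1,(p+4)/4)$.

Thus the estimator's own Laplacian does not satisfy the consistency hypothesis of [9, Corollary 2.1], even when $c$ is known. Its sign is wrong with limiting probability $\Phi(-2/\sqrt{p+4})>0.18$.

### 2.2 The self-tuned density model

Fix arbitrary positive numbers $h_1,c_1,c_2$, and put

$$l_n=c_1\{\log^2(n+1)/n\}^{1/p},\qquad u_n=c_2/\log(n+1).$$

From now on the bandwidths in (2) are generated by

$$\tilde c_n=\left(\frac{A\tilde f_n}{\tilde D_n^2}\right)^{\alpha},\qquad h_{n+1}=\min\{u_n,\max\{l_n,\tilde c_nn^{-\alpha}\}\},\tag{4}$$

with $\tilde c_n=\infty$ if $\tilde D_n=0$. The formula for $\tilde c_n$ is that of [9, Corollary 2.1].

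The mechanism behind our results is as follows. When the truncation is inactive, the next increment of $n\tilde D_n$ has conditional variance close to $(n\tilde D_n)^2/(2\alpha n)$. The noise is therefore multiplicative. It never dies out, but it vanishes as $\tilde D_n$ approaches zero, where the drift decides the sign.

### 2.3 Asymptotic properties of the self-tuned density estimator

Let $b(h)=EK_h(X_1-x)-f(x)$ be the bias at a deterministic bandwidth $h$. By (1), $hb'(h)=EL_h(X_1-x)$. We use one of two assumptions.

**A2** There are a sign $\tau\in\{-1,1\}$ and positive constants $h_0,s_1,s_2,C_0$ such that $\phi(h)=\tau hb'(h)$ satisfies

$$\phi(h)\ge h^{s_2},\qquad \phi(t)\le C_0(t/h)^{s_1}\phi(h)\qquad(0<t\le h\le h_0).$$

**A3** For some $s>0$ and $b_0\neq0$, $hb'(h)\sim sb_0h^s$ as $h\to0$.

Assumption A3 implies $b(h)\sim b_0h^s$, and it implies A2 with $\tau=\operatorname{sgn}b_0$.

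**Proposition 2.2** Assume A1, and let $\mu(r)$ be the average of $f-f(x)$ over the sphere with centre $x$ and radius $r$.

(i) If $\mu(r)\sim\mu_0r^s$ as $r\to0$, with $s>0$ and $\mu_0\ne0$, then A3 holds. This is the case if $x$ is regular, with $s=2$ and $b_0=\Delta f(x)/2$. It is also the case, for some $s$, if $f$ is real analytic on $\mathbb R^p$.

(ii) If $f$ is convex or concave near $x$, and $|\mu(r)|\ge r^k$ for some $k$ and all small $r$, then A2 holds.

Under A2, put $\bar\phi(h)=\sup_{t\le h}\phi(t)$. For large $n$ define $\eta_n$ and $r_n$ by

$$n\eta_n^p\bar\phi(\eta_n)^2=Af(x),\qquad r_n^2=\inf_{0<h\le h_0}\Big\{b(h)^2+\frac1{nh^p}\Big\}.\tag{5}$$

Up to constants, $r_n$ is the smallest root mean square error of a batch Gaussian kernel estimator with bandwidth at most $h_0$.

**Theorem 2.1** Assume A1 and A2.

(i) Almost surely, $\operatorname{sgn}\tilde D_n=\tau$ and $l_n<h_{n+1}<u_n$ for all large $n$, and $\log(h_{n+1}/\eta_n)=O(\log\log n)$.

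(ii) $\log(h_{n+1}/\eta_n)=O_P(1)$ and $\tilde f_n-f(x)=O_P(r_n)$.

Under A3 we can identify the fluctuations. Define

$$\gamma=\frac1{2s+p},\quad \beta=\frac{1+p\gamma}2,\quad \omega=\frac12+\alpha+\gamma,\quad \kappa=\frac1s\sqrt{\frac{\alpha p(p+2)}2},\quad \rho=\sqrt{\frac p{p+2}},$$

$$h_n^*=\left(\frac{Af(x)}{s^2b_0^2\,n}\right)^{\gamma},\qquad \tilde H_n=\frac{h_{n+1}}{h_n^*},\qquad \tilde Z_n=\tau\sqrt{\frac{n(h_n^*)^p}{f(x)R_2(K)}}\,\{\tilde f_n-f(x)\}.\tag{6}$$

Let $(W,W')$ be a two-sided planar Brownian motion with standard components and correlation $\rho$. Put $\xi_t=\omega t+\sqrt{2\alpha}\,W_t$ and

$$H_t=e^{\xi_t}\left(\frac\alpha\gamma\int_{-\infty}^te^{\xi_u/(2\gamma)}du\right)^{-2\gamma},\qquad Z_t=\int_{-\infty}^te^{-\beta(t-u)}\big(\kappa H_u^s\,du+H_u^{-p/2}dW'_u\big).\tag{7}$$

This is a stationary solution of

$$\begin{aligned}d\log H_t&=\big(\omega-2\alpha H_t^{1/(2\gamma)}\big)dt+\sqrt{2\alpha}\,dW_t,\\ dZ_t&=(\kappa H_t^s-\beta Z_t)\,dt+H_t^{-p/2}dW'_t,\end{aligned}\tag{8}$$

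and its law depends only on $p$ and $s$. We write $\Gamma_\nu$ for a gamma variable with shape $\nu$ and scale one.

**Theorem 2.2** Assume A1 and A3. Then, in the Skorokhod topology,

$$\big(\tilde H_{\lfloor ne^t\rfloor},\tilde Z_{\lfloor ne^t\rfloor}\big)_{t\ge0}\xrightarrow{d}(H_t,Z_t)_{t\ge0}.$$

In particular, $\tilde f_n-f(x)=O_P(n^{-s/(2s+p)})$ and

$$4\gamma\left(\frac{h_{n+1}}{h_n^*}\right)^{s+p/2}\xrightarrow{d}\Gamma_\nu,\qquad \nu=\frac{2\omega\gamma}{\alpha}.$$

Although (4) contains only the exponent $1/(p+4)$, the bandwidths it produces have the exponent $1/(2s+p)$.

**Corollary 2.1** If $x$ is regular, then $\tilde c_n$ has no limit in probability, and

$$\frac{\Delta f(x)}{\tilde D_n}\xrightarrow{d}\frac{p+4}4\,\Gamma_{(p+8)/(p+4)}.$$

The price of the feedback is a heavy tail. Let $T=H_0^{p/2}Z_0$, the limit of the error when it is standardized by the current bandwidth.

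**Theorem 2.3** Put $k_1=2\omega/(p\alpha)$ and $k_2=k_1+4\beta/(p^2\alpha)$. For $k>0$,

$$E|Z_0|^k<\infty\iff k<k_1,\qquad E|T|^k<\infty\iff k<k_2.$$

At a regular point, $k_1=1+8/p$ and $k_2=1+12/p+8/p^2$. These equal $9$ and $21$ when $p=1$. The limiting error there has finite variance exactly when $p\le7$. For $p\ge8$, Fatou's lemma gives $n^{4\alpha}E\{\tilde f_n-f(x)\}^2\to\infty$, although the error is $O_P(n^{-2\alpha})$.

### 2.4 Hypothesis test of the self-tuned density estimation

Consider $\mathrm H_0:f(x)=\theta_0$ against $\mathrm H_1:f(x)\ne\theta_0$. The statistic of [9] is $z_n=(\tilde f_n-\theta_0-\tilde b_n)/\tilde\sigma_n$, where

$$\tilde b_n=\frac{\tilde c_n^2\tilde D_nn^{-2\alpha}}{2(1-2\alpha)},\qquad \tilde\sigma_n^2=\frac{\tilde f_nR_2(K)n^{p\alpha-1}}{(1+p\alpha)\tilde c_n^p}.$$

**Corollary 2.2** Under A1, A3 and $\mathrm H_0$,

$$\operatorname{sgn}(\tilde D_n)\,z_n\xrightarrow{d}\sqrt{1+p\alpha}\;T-\frac{\sqrt p}2.$$

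The limit law is continuous, is not normal, and depends only on $p$ and $s$.

At regular points the quantiles of this law give a test of exact asymptotic size. When $s$ is unknown, it can be read off the bandwidth. Let

$$\hat s_n=\frac12\left\{\frac{\log n}{\log(1/h_{n+1})}-p\right\},$$

replaced by $2$ if this is not a positive real number. With $P_n=\sum_{i\le n}h_i^{p/2}$, define

$$\bar f_n=\frac1{P_n}\sum_{i=1}^nh_i^{p/2}\Big(K_{h_i}-\frac{L_{h_i}}{\hat s_n}\Big)(X_i-x),\qquad \bar\sigma_n^2=\frac{n\tilde f_nR_2(K)}{P_n^2}\left\{1+\frac p{\hat s_n}+\frac{p(p+2)}{4\hat s_n^2}\right\}.\tag{9}$$

For $p=1$ these weights appear in [2]. Their use to stabilize a random conditional variance follows [18], and including the bias estimate in the variance follows [19].

**Theorem 2.4** Assume A1 and A3. Then $\hat s_n\to s$ almost surely, $\log(n^{s\gamma}\bar\sigma_n)=O_P(1)$, and

$$\{\bar f_n-f(x)\}/\bar\sigma_n\xrightarrow{d}N(0,1).$$

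Rejecting when $|\bar f_n-\theta_0|>\Phi^{-1}(1-\alpha_0/2)\,\bar\sigma_n$ therefore gives asymptotic size $\alpha_0$. To describe the power, fix $f$ and let $\theta_0$ vary with $n$. By Theorem 2.4, the power tends to $1$ if $n^{s\gamma}|f(x)-\theta_0|\to\infty$, and to $\alpha_0$ if this quantity tends to $0$.

## 3 Nonparametric regression and testing

Let $(X_i,Y_i)$ be independent and identically distributed, with design density $f$, regression function $m$ and conditional variance $\sigma^2(\cdot)$.

### 3.1 The self-tuned local constant estimator and its asymptotic properties

Put $\tilde m_0=0$ and $\tilde m_n=\sum_{i\le n}K_{h_i}(X_i-x)Y_i/(n\tilde f_n)$. Here the optimal constant is $(Av/D^2)^\alpha$, where $v=\sigma^2(x)f(x)$ and $D=(f\Delta m+2\nabla m^{\mathrm T}\nabla f)(x)$; see [4,9]. Accordingly, we use (4) with $\tilde c_n=(A\tilde v_n/\tilde D_n^2)^\alpha$, where now

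$$\tilde v_n=\frac1n\sum_{i=1}^nK_{h_i}(X_i-x)(Y_i-\tilde m_{i-1})^2,\qquad \tilde D_n=\frac1n\sum_{i=1}^nh_i^{-2}L_{h_i}(X_i-x)(Y_i-\tilde m_{i-1}).$$

**A4** The response is bounded, $f$ is $C^2$ near $x$, $m$ and $\sigma^2$ are continuous at $x$, and $\sigma^2(x)>0$. The function $b(h)=\int K_h(y-x)\{m(y)-m(x)\}f(y)\,dy$ satisfies A3 with $s\le2$.

If $m$ is $C^2$ near $x$ and $D\ne0$, the last condition holds with $s=2$ and $b_0=D/2$.

**Theorem 3.1** Assume A1 and A4. Define $h_n^*$ and $\tilde H_n$ by (6) with $v$ in place of $f(x)$, and let

$$\tilde Z_n=\tau\sqrt{\frac{n(h_n^*)^pf(x)}{\sigma^2(x)R_2(K)}}\,\{\tilde m_n-m(x)\}.$$

Almost surely, $\operatorname{sgn}\tilde D_n=\tau$ and $l_n<h_{n+1}<u_n$ for all large $n$. Moreover, $(\tilde H_{\lfloor ne^t\rfloor},\tilde Z_{\lfloor ne^t\rfloor})_{t\ge0}\xrightarrow{d}(H_t,Z_t)_{t\ge0}$.

### 3.2 Hypothesis test about the local constant estimator

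Under $\mathrm H_0:m(x)=\theta_0$, Theorem 3.1 and the consistency of $\tilde f_n$ and $\tilde v_n$, shown in its proof, give

$$\operatorname{sgn}(\tilde D_n)\sqrt{\frac{nh_{n+1}^p}{\tilde v_nR_2(K)}}\;\tilde f_n\,(\tilde m_n-\theta_0)\xrightarrow{d}T.$$

For a given $s$, the quantiles of $T$ thus calibrate both the density and the regression test.

## 4 Algorithms

The density procedure stores $n$ and the two sums $n\tilde f_n$ and $n\tilde D_n$. When $X_{n+1}$ arrives, it performs three steps.

(I) Compute $h=h_{n+1}$ from (4).

(II) Add $K_h(X_{n+1}-x)$ to the first sum and $h^{-2}L_h(X_{n+1}-x)$ to the second.

(III) If the test of Theorem 2.4 is wanted, add $h^{p/2}$, $h^{p/2}K_h(X_{n+1}-x)$ and $h^{p/2}L_h(X_{n+1}-x)$ to three further sums.

The regression procedure updates $n\tilde f_n$, $n\tilde f_n\tilde m_n$, $n\tilde v_n$ and $n\tilde D_n$ in the same way.

## 5 Conclusions

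Run along a stream, the plug-in iteration does not find the optimal constant. At a regular point it settles into a stationary diffusion with an explicit gamma law. Under A2 it still finds the sign of the bias and the best order of the bandwidth, and under A3 it supports asymptotically exact tests. We have not studied finite-sample accuracy, uniformity in $f$, or biases whose derivative changes sign infinitely often near zero.

## Appendix

We write $E_n$ for conditional expectation given the first $n$ observations, and $\delta y_n=y_{n+1}-y_n$ for any sequence. The constant $C$ is deterministic and may change from line to line. Unless marked as almost sure, $o(\cdot)$ and $O(\cdot)$ refer to deterministic bounds. Inequalities are asserted for $n\ge n_0$, with $n_0$ deterministic.

The first lemma collects published results.

**Lemma A.1**

(a) (Dufresne [14]) For $\lambda_1,\lambda_2>0$, the integral $\int_0^\infty e^{\lambda_1W_t-\lambda_2t}dt$ has the law of $2/(\lambda_1^2\Gamma_{2\lambda_2/\lambda_1^2})$.

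(b) (A case of [20, Chapter 7, Theorem 4.1]) Let $V_n$ be adapted random vectors, each bounded. Let $B$ and $\Sigma$ be continuous coefficients of a well-posed diffusion martingale problem. Suppose that for every $r$, on $\{|V_n|\le r\}$,

$$\delta V_n=o(1),\quad nE_n\delta V_n=B(V_n)+o(1),\quad nE_n(\delta V_n\,\delta V_n^{\mathrm T})=\Sigma(V_n)+o(1).$$

If $V_n$ converges in law along a subsequence, then along it $(V_{\lfloor ne^t\rfloor})_{t\ge0}$ converges to the diffusion with that initial law.

(c) (A case of [21, Corollary 3.1]) Suppose that the increments of a vector martingale $M_n$ are $o(\sqrt n)$ and their conditional covariances are $\Sigma+o(1)$ for a constant matrix $\Sigma$. Then $n^{-1/2}M_n\xrightarrow{d}N(0,\Sigma)$.

**Proof of Proposition 2.1** By Proposition 2.2(i), $h^{-2}EL_h(X_1-x)\to\Delta f(x)$, so $E\tilde D_n\to\Delta f(x)$. By (3),

$$\operatorname{Var}\tilde D_n\sim\frac{f(x)R_2(L)}{n^2c^{p+4}}\sum_{i\le n}i\to\frac{\{\Delta f(x)\}^2}{4\alpha}.$$

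Each summand of $\tilde D_n$ is $O(n^{(p+2)\alpha-1})=o(1)$, so Lindeberg's theorem applies. ∎

**Proof of Proposition 2.2** Since $L$ is radial and $\int L=0$,

$$hb'(h)=\int\mu(h|u|)L(u)\,du.\tag{A.1}$$

(i) As $\mu$ is bounded, $|\mu(r)|\le Cr^s$ for all $r$. Dominated convergence and $\int|u|^sL=s\int|u|^sK$ give A3 with $b_0=\mu_0\int|u|^sK$. At a regular point, $\mu(r)\sim\Delta f(x)r^2/(2p)$. If $f$ is analytic, then $\mu$ extends to an analytic function on $\mathbb R$ with $\mu(0)=0$. It is not identically zero, since otherwise $\int f=\infty$. Hence it has a zero of finite order at $0$.

(ii) Changing signs if necessary, take $f$ convex near $x$. Then $\mu$ is convex and nondecreasing on some $[0,r_1]$, with finite slope at $r_1$. Continue it linearly beyond $r_1$ to a convex function $\mu_1$, and put $b_1(h)=\int\mu_1(h|u|)K(u)\,du$. Then $b_1$ is convex with $b_1(0)=0$, so $b_1'$ is nondecreasing and $hb_1'(h)\ge b_1(h)\ge C^{-1}h^k$ for small $h$. By (A.1) and the Gaussian tails, $hb'(h)-hb_1'(h)$ is smaller than every power of $h$. Thus $b'\sim b_1'$, and A2 holds with $s_1=1$ and $s_2=k+1$. ∎

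**A reduction** Assume A1 and A2. Put $v=f(x)$ and

$$\zeta_i=\tau\{K_{h_i}(X_i-x)-f(x)\},\quad\chi_i=\tau L_{h_i}(X_i-x),\quad N_n=\sum_{i\le n}\zeta_i,\quad S_n=\sum_{i\le n}h_i^{-2}\chi_i.$$

The conditional variance of $\zeta_{n+1}$ is at most $Cl_n^{-p}$, and $\sum n^{-2}l_n^{-p}<\infty$. Its conditional mean tends to zero because $u_n\to0$. The martingale strong law gives $\tilde f_n\to v$ almost surely.

By Egorov's theorem, there are deterministic $e_n\to0$ such that the event $\{|\tilde f_n-v|\le e_n\text{ for all }n\}$ has probability as close to one as we wish. Modify the algorithm by replacing $\tilde f_n$ in (4) with its projection $v_n$ on $[v-e_n,v+e_n]$. By induction the two algorithms coincide on that event. It therefore suffices to prove our almost sure statements, bounds in probability and limit laws for the modified algorithm.

With $h=h_{n+1}$, the modified algorithm satisfies

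$$\begin{gathered}h=\min\{u_n,\max\{l_n,(Anv_n/S_n^2)^\alpha\}\},\qquad v_n=v+o(1),\\ E_n\zeta_{n+1}=\tau b(h),\qquad E_n\chi_{n+1}=\phi(h)\{1+o(1)\},\qquad |\zeta_{n+1}|+|\chi_{n+1}|\le Ch^{-p},\\ h^pE_n\big(\zeta_{n+1}^2,\ \zeta_{n+1}\chi_{n+1},\ \chi_{n+1}^2\big)=v\Big(R_2(K),\int KL,\ R_2(L)\Big)+o(1).\end{gathered}\tag{A.2}$$

For each fixed $n$, $S_n$ and $N_n$ are bounded. Our analysis of $(h_n,S_n,N_n)$ uses only this fact, (A.2) and the assumptions on $b$.

Let $q_n(h)=(Avn)^{1/2}h^{-(p+4)/2}$, and define

$$a_n=q_n(u_n),\quad w_n=q_n(\eta_n),\quad\bar a_n=q_n(l_n),\quad Q_n=q_n(h_{n+1}),\quad d_n=\max(a_n,|S_n|).$$

Then $h_{n+1}/\eta_n=(w_n/Q_n)^{2\alpha}$, and $Q_n$ is the projection of $(v/v_n)^{1/2}|S_n|$ on $[a_n,\bar a_n]$. Hence

$$\min(d_n/2,\bar a_n)\le Q_n\le2d_n.\tag{A.3}$$

By (5), $\eta_n$ decreases and $n\eta_n^p$ does not decrease. By A2, $C^{-1}n^{-1/(p+2s_1)}\le\eta_n\le Cn^{-1/(p+2s_2)}$. With $\ell_n=\log(1+1/n)$, it follows that

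$$\tfrac12\ell_n\le\delta\log w_n\le3\ell_n,\qquad\tfrac12\ell_n\le\delta\log a_n\le\ell_n,\qquad\min\Big(\frac{w_n}{a_n},\frac{\bar a_n}{w_n}\Big)\ge n^{1/C}.\tag{A.4}$$

Put

$$\Lambda_n=\phi(h_{n+1})\Big(\frac{nh_{n+1}^p}{Av}\Big)^{1/2}=\frac{\phi(h_{n+1})}{\bar\phi(\eta_n)}\Big(\frac{w_n}{Q_n}\Big)^{p\alpha}.$$

Since $\phi\le\bar\phi\le C_0\phi$,

$$\Lambda_n\ge C_0^{-1}(w_n/Q_n)^{p\alpha}\ \text{ if }Q_n\le w_n,\qquad\Lambda_n\le(w_n/Q_n)^{p\alpha}\ \text{ if }Q_n\ge w_n.\tag{A.5}$$

Finally, (A.2), $A=2\alpha R_2(L)$ and $nl_n^p\to\infty$ give

$$E_n\delta S_n=\frac{Q_n\Lambda_n}n\{1+o(1)\},\qquad E_n(\delta S_n)^2=\frac{Q_n^2}{2\alpha n}\{1+o(1)\},\qquad\frac{\delta S_n}{Q_n}=o(1).\tag{A.6}$$

We need a logarithmic coordinate that also covers the wrong sign. Fix a $C^2$ function $g$ with $g'>0$, $g(t)=\log t$ for $t\ge1$, and $g(t)=-1-7\log|t|$ for $t\le-1$. Define

$$U_n=g(S_n/a_n)-\log(w_n/a_n).$$

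When $S_n\ge a_n$, this equals $\log(S_n/w_n)$.

**Lemma A.2** We have $\delta U_n=o(1)$ and $E_n(\delta U_n)^2\le C/n$. For some constant $C_1$,

$$nE_n\delta U_n\ge C_1^{-1}(Q_n/d_n)\Lambda_n-C_1.\tag{A.7}$$

Moreover, there is $M>0$ such that $nE_n\delta U_n\ge1/4$ on $\{U_n\le-M\}$ and $nE_n\delta U_n\le-1/4$ on $\{U_n\ge M\}$.

**Proof** Let $t_n=S_n/a_n$. By (A.3), (A.4) and (A.6),

$$\delta t_n=\delta S_n/a_{n+1}+O(|t_n|/n)=o(1)\max(1,|t_n|).$$

Now $g'(t)$ is of exact order $1/\max(1,|t|)$ and $|g''(t)|\le C/\max(1,t^2)$. Taylor's formula gives

$$\delta U_n=\frac{g'(t_n)}{a_{n+1}}\,\delta S_n+O\Big(\frac{(\delta S_n)^2}{d_n^2}+\frac1n\Big),$$

where $g'(t_n)/a_{n+1}$ is of exact order $1/d_n$. The first three assertions follow from (A.3) and (A.6). For the last one we distinguish three cases.

*Case 1: $S_n\le-2a_n$.* Here $U_n<0$ and $t_{n+1}\le-1$. By (A.4) and $\log(1+z)\le z$,

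$$\delta U_n=-7\log\frac{S_{n+1}}{S_n}+8\,\delta\log a_n-\delta\log w_n\ge\frac{7\,\delta S_n}{|S_n|}+\ell_n.$$

Since $E_n\delta S_n\ge0$, we get $nE_n\delta U_n\ge n\ell_n\ge1/4$.

*Case 2: $S_n>-2a_n$ and $U_n\le-M$.* Either $d_n\le2a_n$ or $d_n=S_n=w_ne^{U_n}$. In both cases $d_n\le e^{-M}w_n$ for large $n$. For $M\ge1$, (A.3) and (A.5) give $Q_n\ge d_n/2$ and $\Lambda_n\ge C_0^{-1}(e^M/2)^{p\alpha}$. The claim follows from (A.7) if $M$ is large.

*Case 3: $U_n\ge M$.* Here $S_n\ge e^Mw_n$, $t_{n+1}\ge1$, and $e^Mw_n/2\le Q_n\le2S_n$. Also $\delta U_n\le\delta S_n/S_n-\ell_n/2$. By (A.5) and (A.6),

$$nE_n\delta U_n\le3(2e^{-M})^{p\alpha}-n\ell_n/2\le-1/4$$

if $M$ is large. ∎

**Lemma A.3** Let $U_n^*=\max_{n\le i\le2n}|U_i|$.

(a) For some $\varepsilon>0$, $P(U_n^*>y)\le Ce^{-\varepsilon y}$ for all $y>0$.

(b) $|\log(h_{n+1}/\eta_n)|\le1+|U_n|$.

(c) For $j>-1$ and $r>0$, $\sum_{i=n_0}^ni^je^{r|U_i|}=O_P(n^{j+1})$.

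(d) $\sum_{i=n_0}^ni^{-1/2}E\Lambda_i\le C\sqrt n$.

**Proof** (a) For $0<\varepsilon\le1$, let $\Psi(y)=\cosh\{\varepsilon(|y|-M)_+\}$. Its derivative is absolutely continuous and vanishes on $[-M,M]$. Moreover,

$$|\Psi'|\ge\varepsilon(\Psi-1),\qquad|\Psi''|\le\varepsilon^2\Psi\ \text{ a.e.},\qquad\Psi(y+z)\le e^{|z|}\Psi(y).$$

By Lemma A.2, for small $\varepsilon$,

$$E_n\Psi(U_{n+1})\le\Psi(U_n)-\frac{\varepsilon\{\Psi(U_n)-1\}}{4n}+\frac{C\varepsilon^2\Psi(U_n)}n\le\Big(1-\frac\varepsilon{8n}\Big)\Psi(U_n)+\frac\varepsilon{4n}.$$

Thus $E\Psi(U_n)\le\max\{2,E\Psi(U_{n_0})\}$. The same inequality shows that $\Psi(U_i)+\sum_{k=i}^{2n}k^{-1}$, $n\le i\le2n$, is a nonnegative supermartingale. The maximal inequality gives (a).

(b) By (A.3) and $w_n<\bar a_n$, we have $|\log(Q_n/w_n)|\le\log2+|\log(d_n/w_n)|$. If $S_n\ge a_n$, the last term equals $|U_n|$. Otherwise $g(S_n/a_n)\le-\log(d_n/a_n)$, so

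$$|U_n|\ge\log(d_n/a_n)+\log(w_n/a_n)\ge|\log(d_n/w_n)|.$$

Since $2\alpha<1$, (b) follows.

(c) Put $n_k=2^kn_0$. The sum is at most $C\sum_{n_k\le n}n_k^{j+1}\exp(rU_{n_k}^*)$. Choose $0<\lambda\le1$ with $\lambda r<\varepsilon$. By (a) and the subadditivity of $z^\lambda$, the $\lambda$th moment of the sum is at most $Cn^{\lambda(j+1)}$.

(d) If $Q_i\ge w_i$, then $\Lambda_i\le1$. Otherwise $Q_i\ge d_i/2$. In both cases (A.7) yields

$$\Lambda_i\le1+2C_1(C_1+iE_i\delta U_i).$$

Hence $\sum_{i=n}^{2n-1}E\Lambda_i/i\le C+2C_1(EU_{2n}-EU_n)\le C$ by (a). Summing over dyadic blocks gives (d). ∎

**Proof of Theorem 2.1** Lemma A.3(a) and the Borel–Cantelli lemma along $n=2^k$ give $U_n=O(\log\log n)$ almost surely. On $\{S_n\le a_n\}$, (A.4) gives $U_n\le-C^{-1}\log n$. Therefore, almost surely for large $n$,

$$S_n=w_ne^{U_n}\in(2a_n,\bar a_n/2).$$

So the sign is correct and the truncation is inactive. The assertions on $h_{n+1}/\eta_n$ follow from Lemma A.3(a) and (b).

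It remains to bound $N_n$. By A2, $|b(h)|=\int_0^h\phi(t)t^{-1}dt\le C\phi(h)$. Considering separately $h_{i+1}\le\eta_i$ and $h_{i+1}>\eta_i$, we get for $n_0\le i\le n$

$$\phi(h_{i+1})\le\bar\phi(\eta_i)(1+\Lambda_i)\le Ci^{-1/2}\eta_n^{-p/2}(1+\Lambda_i).$$

By Lemma A.3(d), the compensator of $N_n$ is $O_P(n^{1/2}\eta_n^{-p/2})$. By Lemma A.3(b) and (c), the predictable variation of its martingale part is at most

$$C\sum_{i\le n}h_i^{-p}\le C+C\eta_n^{-p}\sum_{i=n_0}^ne^{p|U_i|}=O_P(n\eta_n^{-p}).$$

Lenglart's inequality now gives

$$N_n/n=O_P\big((n\eta_n^p)^{-1/2}\big).\tag{A.8}$$

Finally, $r_n^2\ge(Cn\eta_n^p)^{-1}$. For $h\le2\eta_n$ this bound comes from the term $1/(nh^p)$ in (5). For $h>2\eta_n$ it comes from

$$|b(h)|\ge\int_{\eta_n}^{2\eta_n}\phi(t)\,t^{-1}dt\ge C_0^{-1}\bar\phi(\eta_n)\log2.\qquad∎$$

**Lemma A.4** The system (8) for $(\log H,Z)$ is well posed. Formula (7) defines a stationary solution, and $4\gamma H_0^{1/(2\gamma)}$ has the law of $\Gamma_\nu$. Let $\pi$ be the law of $(\log H_0,Z_0)$ and $\mathcal P_t$ the transition semigroup. For bounded Lipschitz $\psi$, $\mathcal P_t\psi\to\pi(\psi)$ uniformly on compact sets as $t\to\infty$.

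**Proof** The coefficients are locally Lipschitz. For any initial value, the first equation has the global solution

$$H_t=e^{\xi_t}\big(H_0^{-1/(2\gamma)}+I_t\big)^{-2\gamma},\qquad I_t=\frac\alpha\gamma\int_0^te^{\xi_u/(2\gamma)}du,\tag{A.9}$$

and the second equation is linear in $Z$. This proves well-posedness.

Since $\xi_u/u\to\omega>0$ as $|u|\to\infty$, the first integral in (7) converges, and $\log H_u=o(|u|)$ almost surely as $u\to-\infty$. Hence $Z_t$ is well defined, with respect to the filtration generated by past Brownian increments. The pair is stationary and solves (8). Lemma A.1(a), with $\lambda_1^2=\alpha/(2\gamma^2)$ and $\lambda_2=\omega/(2\gamma)$, gives the law of $H_0$.

Let $(\log\hat H,\hat Z)$ solve (8) with the same Brownian motions, starting from a point of a given compact set. Let $\epsilon_t$ be the supremum, over these starting points, of

$$|\log(\hat H_t/H_t)|+|(\hat H_t/H_t)^s-1|+|(\hat H_t/H_t)^{-p/2}-1|.$$

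By (A.9) and $I_t\to\infty$, the process $\epsilon_t$ is almost surely bounded and tends to zero. The difference $\hat Z_t-Z_t$ is the sum of $e^{-\beta t}(\hat Z_0-Z_0)$, a drift term and a stochastic integral. The absolute value of the drift term and the quadratic variation of the integral are bounded respectively by

$$\kappa\int_0^te^{-\beta(t-u)}\epsilon_uH_u^s\,du\qquad\text{and}\qquad\int_0^te^{-2\beta(t-u)}\epsilon_u^2H_u^{-p}\,du.$$

Split each integral at a fixed time $u_0$. The part over $[0,u_0]$ tends to zero. By stationarity, the rest is at most $\sup_{u\ge u_0}(\epsilon_u+\epsilon_u^2)$ times a finite variable whose law does not depend on $t$. Both bounds therefore tend to zero in probability. Hence $\hat Z_t-Z_t\to0$ in probability, uniformly in the starting point. ∎

**Proof of Theorem 2.2** Under A3, $\eta_n\sim h_n^*$. Put

$$y_n=-2\alpha\log\frac{\max(S_n,a_n)}{q_n(h_n^*)},\qquad J_n=\{vR_2(K)n(h_n^*)^{-p}\}^{1/2},\qquad V_n=(y_n,N_n/J_n).$$

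The second coordinate is $\tilde Z_n$. By the proof of Theorem 2.1, $\log\tilde H_n-y_n\to0$ almost surely. Together with Theorem 2.1(ii) and (A.8), this shows that $(V_n)$ is tight.

Fix $r$ and work on $\{|V_n|\le r\}$. There $S_n>2a_n$, the truncation is inactive, and

$$Q_n=S_n\{1+o(1)\},\qquad\tilde H_n=e^{y_n}+o(1),\qquad\Lambda_n=e^{y_n/(2\gamma)}+o(1).$$

Since $q_n(h_n^*)^{2\alpha}$ is proportional to $n^{\alpha+\gamma}$ and $J_n$ to $n^\beta$,

$$\delta y_n=-2\alpha\frac{\delta S_n}{S_n}+\{\alpha+o(1)\}\Big(\frac{\delta S_n}{S_n}\Big)^2+(\alpha+\gamma)\ell_n,\qquad\delta\tilde Z_n=\frac{\zeta_{n+1}}{J_{n+1}}-\frac{\beta+o(1)}n\tilde Z_n.$$

Both increments are $o(1)$. By (1), (3) and (6),

$$\frac{n|b_0|(h_n^*)^s}{J_n}=\kappa,\qquad-\frac{\int KL}{\sqrt{R_2(K)R_2(L)}}=\rho.$$

Substituting (A.2) and (A.6), we obtain, up to terms $o(1)$,

$$nE_n\delta y_n=\omega-2\alpha e^{y_n/(2\gamma)},\qquad nE_n\delta\tilde Z_n=\kappa e^{sy_n}-\beta\tilde Z_n,$$

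$$nE_n(\delta y_n)^2=2\alpha,\qquad nE_n(\delta y_n\,\delta\tilde Z_n)=\rho\sqrt{2\alpha}\,e^{-py_n/2},\qquad nE_n(\delta\tilde Z_n)^2=e^{-py_n}.$$

These are the coefficients of (8), so Lemma A.1(b) applies.

Let $\pi'$ be the limit of the laws of $V_n$ along some subsequence $n_j$, and fix $t>0$. Along a further subsequence, the law of $V_{\lceil n_je^{-t}\rceil}$ converges to some $\pi_t$. Lemma A.1(b) and the continuity of the limit process give $\pi'=\pi_t\mathcal P_t$. The family $(\pi_t)$ is tight because $(V_n)$ is. Letting $t\to\infty$ and using Lemma A.4, we get $\pi'=\pi$.

Thus $V_n$ converges in law to $\pi$. A last application of Lemma A.1(b) gives the convergence of the processes, and Lemma A.4 gives the gamma law. ∎

**Proof of Corollary 2.1** Here $\gamma=\alpha$, $\nu=1+4\alpha$ and $h_n^*=cn^{-\alpha}$. By Theorem 2.1(i), almost surely for large $n$,

$$\tilde c_n=c\tilde H_n,\qquad\Delta f(x)/\tilde D_n=\{f(x)/\tilde f_n\}^{1/2}\tilde H_n^{1/(2\alpha)}.$$

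Theorem 2.2 gives the limit law. If $\tilde c_n$ converged in probability, the limit process $H$ would have constant paths, which contradicts (8). ∎

**Proof of Theorem 2.3** Since $k_1>1$, we may assume $k\ge1$. Put $G_t=H_t^{-p/2}$. By Lemma A.4, $H_0$ has all positive moments, and $EG_0^k<\infty$ exactly when $kp\gamma<\nu$, that is, $k<k_1$. By (A.9), for $t\ge0$,

$$e^{-p\xi_t/2}\le\frac{G_t}{G_0}\le\Big(1+\frac{\alpha t}\gamma H_0^{1/(2\gamma)}\Big)^{p\gamma}\sup_{0\le u\le t}e^{p(\xi_u-\xi_t)/2}.\tag{A.10}$$

Here $H_0$ is independent of $(\xi_t)_{t\ge0}$. Also, $\log H$ is a stationary one-dimensional diffusion with constant diffusion coefficient and gradient drift, so it is reversible [22].

*Finiteness.* We have $Z_0=\sum_{j\ge1}e^{-\beta j}G_{-j}\Theta_j$, where

$$\Theta_j=\int_{-j}^{1-j}e^{\beta(u+j)}\frac{G_u}{G_{-j}}\big(\kappa H_u^{1/(2\gamma)}du+dW'_u\big).$$

The $\Theta_j$ are identically distributed. They have all moments, by (A.10) and the Burkholder–Davis–Gundy inequality. For $k'>k$, the inequalities of Minkowski and Hölder, together with reversibility, give

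$$\|Z_0\|_k\le C\|G_0\|_{k'},\qquad\|T\|_k\le C\sum_{j\ge1}e^{-\beta j}\|G_j/G_0\|_{k'}.$$

The first bound settles $Z_0$ for $k<k_1$. For $k<k_2$, choose $k'$ with $\max(k,k_1)<k'<k_2$. Then

$$Ee^{-k'p\xi_u/2}=\exp\{uk'p^2\alpha(k'-k_1)/4\}.$$

Splitting the supremum in (A.10) into unit intervals, we obtain

$$\|G_j/G_0\|_{k'}\le Cj^C\exp\{jp^2\alpha(k'-k_1)/4\}.$$

Since $p^2\alpha(k'-k_1)/4<\beta$, the series converges.

*Divergence.* Conditionally on $W$, the variable $Z_0$ is normal with variance $(1-\rho^2)\mathcal V$, where $\mathcal V=\int_{-\infty}^0e^{2\beta u}G_u^2\,du$. Hence

$$E|Z_0|^k\ge C^{-1}E\mathcal V^{k/2},\qquad E|T|^k\ge C^{-1}E(\mathcal V/G_0^2)^{k/2}.$$

By (A.10) shifted in time, $\mathcal V\ge G_{-1}^2\int_{-1}^0e^{2\beta u-p(\xi_u-\xi_{-1})}du$. The two factors are independent, so $E|Z_0|^k=\infty$ for $k\ge k_1$.

By reversibility, $\mathcal V/G_0^2$ has the law of $\int_0^\infty e^{-2\beta u}(G_u/G_0)^2du$. By (A.10) this is at least $\int_0^\infty e^{-2\beta u-p\xi_u}du$. By Lemma A.1(a), the last integral is a constant divided by a gamma variable of shape $(2\beta+p\omega)/(\alpha p^2)=k_2/2$. Thus $E|T|^k=\infty$ for $k\ge k_2$. ∎

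**Proof of Corollary 2.2** The definition of $\tilde c_n$ gives $\tilde b_n/\tilde\sigma_n=\operatorname{sgn}(\tilde D_n)\sqrt p/2$, as computed up to sign in the appendix of [9]. By Theorem 2.1(i), almost surely for large $n$,

$$\operatorname{sgn}(\tilde D_n)z_n=\{(1+p\alpha)f(x)/\tilde f_n\}^{1/2}\tilde H_n^{p/2}\tilde Z_n-\sqrt p/2.$$

Theorem 2.2 gives the limit. Its law is continuous because $T$ is conditionally normal with positive variance. It is not normal, by Theorem 2.3. ∎

**Proof of Theorem 2.4** By Theorem 2.1(i), $\log(1/h_{n+1})/\log n\to\gamma$ almost surely, so $\hat s_n\to s$. Lemma A.3(b) and (c) give $P_n=O_P(n^{1-p\gamma/2})$. Keeping only the terms with $i>n/2$ and using Lemma A.3(a) and (b) gives $1/P_n=O_P(n^{p\gamma/2-1})$. Since $(1-p\gamma)/2=s\gamma$, the assertion on $\bar\sigma_n$ follows.

Next,

$$\tau P_n\{\bar f_n-f(x)\}=\sum_{i\le n}h_i^{p/2}\zeta_i-\hat s_n^{-1}\sum_{i\le n}h_i^{p/2}\chi_i.$$

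By (A.2), the martingale parts of the two sums have increments $O(l_n^{-p/2})=o(\sqrt n)$. Their conditional covariance tends to $v$ times the Gram matrix of $(K,L)$. By Lemma A.1(c), (1) and Slutsky's theorem, their contribution divided by $\sqrt n$ tends to a centred normal law with variance

$$vR_2(K-L/s)=vR_2(K)\Big\{1+\frac ps+\frac{p(p+2)}{4s^2}\Big\}.$$

For the compensators, note that $\tau b(h)=\phi(h)\{s^{-1}+o(1)\}$ and $h_{i+1}^{p/2}\phi(h_{i+1})=(Av/i)^{1/2}\Lambda_i$. Their contribution is therefore at most

$$O_P(1)+C\sum_{i=n_0}^n\frac{\Lambda_i}{\sqrt i}\Big\{\Big|\frac1s-\frac1{\hat s_n}\Big|+\Big(1+\frac1{\hat s_n}\Big)e_i'\Big\}$$

in absolute value, for some deterministic $e_i'\to0$. By Lemma A.3(d), this is $o_P(\sqrt n)$. ∎

**Proof of Theorem 3.1** The response is bounded, and hence so is $\tilde m_n$. The martingale strong law used in the reduction gives, almost surely, first $\tilde f_n\to f(x)$ and $\tilde f_n\tilde m_n\to f(x)m(x)$, and then $\tilde v_n\to v$.

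Apply Egorov's theorem to $(\tilde v_n,\tilde m_n)$. Replace $\tilde v_n$ in the bandwidth rule, and $\tilde m_n$ in the residuals, by projections $v_n=v+o(1)$ and $m_n=m(x)+o(1)$. As before, it suffices to treat the modified algorithm. Put

$$\zeta_i=\tau K_{h_i}(X_i-x)\{Y_i-m(x)\},\qquad\chi_i=\tau L_{h_i}(X_i-x)(Y_i-m_{i-1}).$$

Every relation in (A.2), except the one for $E_n\chi_{n+1}$, follows directly from the definitions, boundedness and continuity at $x$. For the remaining one,

$$E_n\chi_{n+1}=\phi(h)-\tau\{m_n-m(x)\}\int L_h(y-x)f(y)\,dy.$$

The integral is $O(h^2)$ by the calculation in (A.1), because $f$ is bounded and $C^2$ near $x$. Since $s\le2$, it is $O(\phi(h))$. Thus (A.2) holds.

The proofs of Theorems 2.1 and 2.2 now apply to $(h_n,S_n,N_n)$, with $v$ in place of $f(x)$ in (5). The identity $\tau\{\tilde m_n-m(x)\}=N_n/(n\tilde f_n)$ completes the proof. ∎
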